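# Small Committees for Locally Feasible Systems of Linear Inequalities with Few Maximal Feasible Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the size of a minimum committee of an infeasible system of strict homogeneous linear inequalities in terms of the number $T$ of its maximal feasible subsystems. We assume that every $t$ inequalities are jointly feasible. The bounds depend neither on the number $m$ of inequalities nor on the number $n$ of unknowns.

For absolute constants $c,C>0$, if $\ln T\le ct$, then there is a committee with at most $C\ln t/\ln(t/\ln T)$ elements. Thus $C/\varepsilon$ elements suffice when $\ln T\le ct^{1-\varepsilon}$. Three elements suffice when $t\ge 32\ln^2T+1$.

The first bound comes from a geometric theorem: among $N\le e^{ct}$ open convex cones covering $\mathbb R^t\setminus\{0\}$, some $O(\ln t/\ln(t/\ln N))$ together meet every hyperplane through the origin. For covers with $\ln N=t^{1-\varepsilon}$, the order $1/\varepsilon$ is optimal.

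For systems in which every $n$ inequalities are feasible, we also give an algorithm that returns either a minimum committee or the list of all maximal feasible subsystems. Its running time is $m^{O(\ln^2T)}$ times a polynomial in the input length.

**Key Words.** Minimum Committee Problem, maximal feasible subsystem, convex cover, Gaussian measure, Morse theory, output-sensitive algorithm.

## Introduction

A committee replaces the missing solution of an infeasible system by several points, most of which satisfy any given constraint [2, 3]. Its elements can always be chosen among solutions of maximal feasible subsystems (mfs). The Minimum Committee problem is therefore an integer program with one variable per mfs. Khachay [1] proved that the problem is NP-hard for linear inequalities, and that recognizing systems with a 3-element committee is NP-complete. He set the integer program aside because writing it down requires all the mfs. The output-sensitive complexity of listing them was raised in [5].

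We ask how the number $T$ of variables of this program constrains its optimum. The known estimates mostly involve $m$ instead. If every $n$ inequalities are feasible, about $m/(n-1)$ elements suffice [1, Theorem 11]. Sampling and the minimax theorem, as used in boosting [6], give a bound proportional to $\ln m$ when $T$ is small (Remark 1). In terms of $T$ alone, an odd cycle in the graph of mfs gives a committee with at most $T$ elements [4].

We show that a little local feasibility reduces this last bound to $O(\ln\ln T)$: it is enough that every $C\ln T$ inequalities be feasible. If every $C(\ln T)^{1+\varepsilon}$ inequalities are feasible, $0<\varepsilon\le1$, then $O(1/\varepsilon)$ elements suffice.

The main step is the theorem on convex covers. It is related to the Figiel–Lindenstrauss–Milman inequality [8], which operates at the scale $\ln N\approx\sqrt t$, whereas our theorem reaches $\ln N=ct$. The change of coordinates in its proof plays the role of Forster's position [9]. The comparison with a Gaussian vector after smoothing is in the spirit of [10, 11]. The matching example iterates the block idea of [8, 14].

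The 3-element bound is topological, following Lovász [12]; related indices of sign matrices are studied in [13]. We also recall a 2026 announcement, by Frick, Hosseini and coauthors, of superpolynomial lower bounds for triangulations of projective spaces and for triangle-free graphs of large topological index, obtained by a Kruskal–Katona method. We could not consult that work and do not use it. We give our own proof by Morse theory, but claim no priority for the topological content of Theorem 2.

## 1 Minimum Committee problem and maximal feasible subsystems

Write $[m]=\{1,\dots,m\}$ and consider an infeasible system

$$(a_j,x)>0\qquad(j\in[m]),\qquad 0\ne a_j\in\mathbb Q^n. \tag{1}$$

A sequence $(x^1,\dots,x^q)$ is a *committee* of (1) if each inequality holds at more than $q/2$ of its elements. We call (1) *$t$-feasible* if every subsystem of at most $t$ inequalities is feasible. The case $t=n$ is the feasibility assumption of [1, Section 3.2]. It holds whenever every $n$ of the vectors $a_j$ are linearly independent.

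Let $J_1,\dots,J_T$ be the index sets of the mfs, and put $K_v=[m]\setminus J_v\neq\emptyset$. Our two results on committees are the following.

**Theorem 1.** *There are absolute constants $0<c\le1$ and $C$ with the following property. If system (1) is $t$-feasible and $\ln T\le ct$, then it has a committee with at most*

$$C\,\frac{\ln t}{\ln(t/\ln T)}$$

*elements.*

**Theorem 2.** *If system (1) is $t$-feasible, then more than $(t-1)/(16\ln^2T)$ of the sets $K_v$ are pairwise disjoint. In particular, if $t\ge32\ln^2T+1$, then (1) has a 3-element committee.*

*Remark 1.* For comparison, here is the standard argument. Let $P$ be a probability distribution on $[m]$. Any $t$ samples avoid some $K_v$, so $\sum_v(1-P(K_v))^t\ge1$, and some $v$ has $P(K_v)\le(\ln T)/t$. By the minimax theorem, a suitably distributed random mfs omits each inequality with probability at most $(\ln T)/t$. Hence $q$ independent mfs yield a committee with positive probability if $m(4\ln T/t)^{q/2}<1$. Theorem 1 replaces the resulting factor $\ln m$ by $\ln t$, however large $m$ is.

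Both proofs start from a cover. For a subspace $E\subseteq\mathbb R^n$, put

$$U_v=\{x\in E:\ (a_j,x)<0\ \text{ for all } j\in K_v\}. \tag{2}$$

This is an open convex cone in $E$ that does not contain the origin. A family of mfs *covers* $E$ if its cones $U_v$ cover $E\setminus\{0\}$.

**Lemma 1.** *Let (1) be $t$-feasible, $t\ge1$. Then $t\le n$, and some family of mfs covers a subspace $E$ of dimension $t$. Such a family can be computed in time $m^{O(t)}$ times a polynomial in the input length. If $t=n$, it contains every mfs.*

*Proof.* By the theorems of Gordan and Carathéodory, the vectors of a minimal infeasible subsystem form a minimal linearly dependent set. There are at least $t+1$ of them. So every infeasible subsystem contains a *basic set*, meaning a set of $t$ linearly independent vectors $a_j$. In particular, $t\le n$.

Let $Z_B$ be the orthogonal complement of a basic set $B$. We construct $E$ with $E\cap Z_B=\{0\}$ for all $B$, adding one generator at a time. If the current space $E'$ has dimension less than $t$, the next generator must avoid at most $m^t$ proper subspaces $E'+Z_B$. Each contains at most $n-1$ points of the form $(1,s,\dots,s^{n-1})$, so some integer $1\le s\le nm^t$ works.

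Let $0\ne z\in E$. The inequalities with $(a_j,z)=0$ contain no basic set, so they have a solution $y$. For small $\epsilon>0$, the point $z+\epsilon y$ satisfies every inequality with $(a_j,z)\ge0$.

Consider the at most $2m^{t-1}$ rays in $E$ determined by $t-1$ independent equations $(a_j,z)=0$. For each ray, extend $\{j:(a_j,z)\ge0\}$ greedily to an mfs by linear programming. This defines the family within the stated time.

Take $0\ne x\in E$. Consider the cone of $z\in E$ such that $(a_j,z)\ge0$ whenever $(a_j,x)\ge0$, and $(a_j,z)\le0$ whenever $(a_j,x)\le0$. It is nonzero and pointed, so it contains one of our rays. The mfs $J_v$ of that ray satisfies

$$K_v\subseteq\{j:(a_j,z)<0\}\subseteq\{j:(a_j,x)<0\}.$$

Thus $x\in U_v$.

Finally, let $t=n$ and let $x$ solve an mfs $J$. Then $x\in U_v$ for some member $J_v$ of the family. This gives $J\subseteq J_v$, so $J=J_v$. ∎

For any finite cover of $E\setminus\{0\}$ by open cones $U_v$ not containing $0$, we use the functions

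$$\varphi_v(x)=\frac{\operatorname{dist}(x,E\setminus U_v)}{\sum_u\operatorname{dist}(x,E\setminus U_u)}\qquad(x\ne0). \tag{3}$$

They are continuous, their sum is $1$, and $\varphi_v$ vanishes outside $U_v$.

## 2 Hyperplane Piercing problem

**The Hyperplane Piercing problem:**

> Open convex cones $U_1,\dots,U_N$, none containing the origin, cover $\mathbb R^t\setminus\{0\}$. Choose as few of them as possible so that every hyperplane through the origin meets a chosen cone.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, if $\ln N\le c_0t$, then at most $C_0\ln t/\ln(t/\ln N)$ cones suffice.*

We shall choose the cones containing independent Gaussian points, after a suitable linear transformation.

### 2.1 Known inequalities

Below, $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^t$, and $\|\cdot\|$ is the operator norm. For symmetric matrices, $\preceq$ is the positive semidefinite order. We use the following results.

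**(A)** (Talagrand [15].) If a probability measure has density at most $1/p$ with respect to the law of $g$, then a vector $Y$ with this distribution can be coupled with $g$ so that $\mathbf E|Y-g|^2\le2\ln(1/p)$.

**(B)** (Maurey and Pisier [16, Theorem 2.2].) If $R:\mathbb R^t\to\mathbb R^t$ is Lipschitz, $\mathbf ER(g)=0$, and $f$ is convex, then $\mathbf Ef(R(g))\le\mathbf Ef\big(\tfrac\pi2R'(g)g'\big)$. Here $R'$ is the Jacobian matrix.

**(C)** (Sudakov–Fernique; see [18].) For a bounded set $A$, put $w(A)=\mathbf E\sup_{a\in A}(a,g)$. Then $\mathbf E\sup_{a\in A}(a,Mg)\le\|M\|\,w(A)$ for every matrix $M$.

**(D)** (Gaussian Poincaré and concentration inequalities; see [18].) A Lipschitz function $f$ satisfies $\operatorname{Var}f(g)\le\mathbf E|\nabla f(g)|^2$. If $f_1,\dots,f_k$ are $b$-Lipschitz and $g_1,\dots,g_k$ are standard Gaussian vectors, not necessarily independent, then
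$$\mathbf E\max_if_i(g_i)\le\max_i\mathbf Ef_i(g_i)+b\sqrt{2\ln k}.$$

**(E)** (Matrix Chernoff bound [17, Theorem 5.1.1].) Let $D_1,\dots,D_\ell$ be independent random symmetric $t\times t$ matrices with $0\preceq D_i\preceq\mathrm{Id}$ and $\mathbf ED_i\preceq\delta\,\mathrm{Id}$. Then, for every $\lambda>0$,
$$\mathbf E\Big\|\frac1\ell\sum_iD_i\Big\|\le\frac{(e^\lambda-1)\delta+(\ln t)/\ell}{\lambda}.$$

**Lemma 2.** *Let $A\subset\mathbb R^t$ be bounded and contain $0$. Let $\Psi:\mathbb R^t\to\mathbb R^t$ be Lipschitz, with $\mathbf E\Psi(g)=0$ and $\mathbf E\|\mathrm{Id}-\Psi'(g)\|\le1/\pi$. If $(a,\Psi(y))\le\beta$ for all $a\in A$ and all $y$, then $w(A)\le2\beta$.*

*Proof.* Put $f(y)=\sup_{a\in A}(a,y)$ and $R(y)=y-\Psi(y)$. Subadditivity of $f$, (B) and (C) give

$$w(A)\le\beta+\mathbf Ef(R(g))\le\beta+\tfrac\pi2\,\mathbf E\|R'(g)\|\,w(A)\le\beta+\tfrac12w(A).\qquad∎$$

### 2.2 A position for the cover

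**Lemma 3.** *After an invertible linear transformation of the cover, there exist a standard Gaussian vector $x$, a random index $v$ jointly distributed with $x$, and Lipschitz maps $F_v:\mathbb R^t\to\overline{U_v}$ (for indices of positive probability) with the following properties.*

1. *For each such index, $\mathbf EF_v(g)=\mu_v$, where $\mu_v=\mathbf E[x\mid v]$.*
2. *The matrix $D_v(g)=\mathrm{Id}-F_v'(g)$ is symmetric and satisfies $0\preceq D_v(g)\preceq\mathrm{Id}$ almost everywhere.*
3. *If $g$ is independent of $v$, then $\mathbf ED_v(g)\preceq\delta\,\mathrm{Id}$, where $\delta=\sqrt{2\ln N/t}$.*

*Proof.* Let $\mathcal S$ be the compact convex set of positive semidefinite matrices of trace $1$. We make the construction for every $S\in\mathcal S$ and then select $S$ by a fixed point argument.

**1. The maps.** Given a standard Gaussian $x$, draw $v$ with probability $\varphi_v(Sx)$; note that $Sx\ne0$ almost surely. Let $p_v$ be the probability of $v$. If $p_v>0$, put

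$$\mu_v=\mathbf E[x\mid v],\qquad Q_v=\{y:Sy\in\overline{U_v}\}.$$

The open convex set $\{y:Sy\in U_v\}$ contains $\mu_v$ and has closure $Q_v$. Let $P_v$ be the Euclidean projection onto $Q_v$. It is 1-Lipschitz, and it is the gradient of the convex function

$$\tfrac12|P_vy|^2=\sup_{u\in Q_v}\big((u,y)-\tfrac12|u|^2\big).$$

Consider

$$\psi_v(s)=\tfrac12\mathbf E|P_v(g+s)|^2-(s,\mu_v).$$

Taking $u=\mu_v+\epsilon s/|s|$ with a small fixed $\epsilon>0$ shows that $\psi_v(s)\ge\epsilon|s|-\text{const}$. The function $\psi_v$ is strictly convex, because any given segment, shifted by $g$, lies in $Q_v$ with positive probability. Let $s_v$ be its unique minimizer and put

$$F_v(y)=P_v(y+s_v).$$

The equation $\nabla\psi_v(s_v)=0$ is property 1. Property 2 holds because $F_v$ is a 1-Lipschitz gradient of a convex function.

**2. The trace.** Apply (A) to the conditional law of $x$ given $v$. We obtain $Y\in Q_v$ with $\mathbf EY=\mu_v$ and $\mathbf E|Y-g|^2\le2\ln(1/p_v)$. Pointwise,

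$$|F_v(g)-g-s_v|\le|Y-g-s_v|.$$

Since $F_v(g)$ and $Y$ have the same mean, it follows that $\mathbf E|F_v(g)-g|^2\le2\ln(1/p_v)$.

Gaussian integration by parts gives

$$H_v:=\mathbf ED_v(g)=\mathbf E\big[(g-F_v(g))g^{\mathsf T}\big],$$

so $\operatorname{tr}H_v\le\sqrt{2t\ln(1/p_v)}$. Put $H(S)=\sum_vp_vH_v$. By Jensen's inequality,

$$\operatorname{tr}H(S)\le\sqrt{2t\ln N}=\delta t. \tag{4}$$

If $Su=0$, then $Q_v$ is invariant under translation along $u$, and so $D_v(g)u=0$. Hence

$$H(S)u=0\qquad\text{for all }u\in\ker S. \tag{5}$$

**3. Continuity of $H$.** Let $S_k\to S$. By dominated convergence, $p_v$ and $p_v\mu_v$ converge. Terms with $p_v(S)=0$ tend to zero, since $\|H_v\|\le1$.

Suppose $p_v(S)>0$. Every $y$ with $Sy\in U_v$ eventually belongs to $Q_v(S_k)$, and every limit of points of $Q_v(S_k)$ belongs to $Q_v(S)$. Therefore the projections converge pointwise, and so do the convex functions $\psi_v$. Their minimizers converge because the limit function has a unique minimizer. Dominated convergence now gives convergence of $H_v$.

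**4. The choice of $S$.** Let $\Pi$ be the Euclidean projection onto $\mathcal S$. By Brouwer's theorem, the map $S\mapsto\Pi(S-H(S))$ has a fixed point $S$. Writing $H=H(S)$, we have

$$\operatorname{tr}(HS)\le\operatorname{tr}(HS')\qquad(S'\in\mathcal S).$$

Thus the range of $S$ lies in the eigenspace of the least eigenvalue of $H$.

If $S$ were singular, this eigenvalue would be $0$ by (5). Then $H$ would vanish on both the range and the kernel of $S$. Every $F_v$ with $p_v>0$ would be a translation, so $Q_v=\mathbb R^t$. This is impossible, since $Q_v$ is the closure of an open convex set not containing $0$.

So $S$ is invertible and $H$ is a scalar matrix. By (4), $H\preceq\delta\,\mathrm{Id}$. It remains to replace each $U_v$ by $S^{-1}U_v$. ∎

### 2.3 Upper bound

*Proof of Theorem 3.* We work in the position of Lemma 3. For a standard normal variable $\zeta$, the function $\chi(u)=\mathbf E(\zeta-u)_+^2$ is positive, decreasing and convex. Fix $\eta=\chi(8)/2<1/\pi$. Choose $c_0\le1/4$ so small that $\ln(1/\delta)\ge20/\eta$, and put

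$$\ell=\Big\lceil\frac{20\ln t}{\eta\ln(1/\delta)}\Big\rceil,\qquad r=400\,\ell.$$

Since $\ln(1/\delta)\ge\frac14\ln(t/\ln N)$, we have $r=O(\ln t/\ln(t/\ln N))$.

Draw $2r$ independent copies $(x_i,v_i)$ of $(x,v)$. We write $U_i,F_i,D_i,\mu_i$ for the objects belonging to $v_i$. Split the indices into two groups $I,I'$ of size $r$, and split each group into 400 blocks of size $\ell$. Put

$$\|a\|_I=\frac1r\sum_{i\in I}|(a,\mu_i)|,$$

and define $\|a\|_{I'}$ in the same way. We show that, with positive probability, a normal $a$ of a hyperplane missing all $2r$ cones would satisfy both $\|a\|_{I'}<\|a\|_I$ and $\|a\|_I<\|a\|_{I'}$.

**1. Good groups.** With fresh independent Gaussian vectors $g_i$, define

$$e(I)=\frac1{400}\sum_{\text{blocks }B\subset I}\mathbf E_g\Big\|\frac1\ell\sum_{i\in B}D_i(g_i)\Big\|.$$

By (E) with $\lambda=\ln(1/\delta)$, we have $\mathbf Ee(I)\le\eta/10$. Call $I$ *good* if $e(I)\le\eta$. It fails to be good with probability at most $1/10$.

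Fix the indices $v_i$, $i\in I$, of a good group. For $\sigma\in\{-1,1\}^I$, let

$$A_\sigma=\{a:\ \|a\|_I\le1,\ \ \sigma_i(a,y)\ge0\ \text{ for all } i\in I,\ y\in U_i\}.$$

**2. Every $a\in A_\sigma$ has $|a|\le1/8$.** Let $a$ be a unit vector satisfying the sign conditions. The function

$$\xi_i(g)=\sigma_i\big(a,\ F_i(g)-\mu_i-g\big)$$

has mean zero and is at least $-\sigma_i(a,g)-|(a,\mu_i)|$. By (D),

$$\chi(|(a,\mu_i)|)\le\mathbf E\xi_i^2\le\mathbf E|D_i(g)a|^2\le\mathbf E(a,D_i(g)a).$$

Averaging over $i\in I$ and using convexity gives $\chi(\|a\|_I)\le e(I)<\chi(8)$. So $\|a\|_I>8$, and the claim follows by homogeneity.

**3. The width satisfies $w(A_\sigma)\le2\sqrt\ell$.** For a block $B\subset I$, put

$$\theta_B=\frac1{\sqrt\ell}\sum_{i\in B}g_i,\qquad Z_B=\frac1{\sqrt\ell}\sum_{i\in B}\sigma_i\big(\mu_i-F_i(-\sigma_ig_i)\big).$$

The vector $\theta_B$ is standard Gaussian, and $g_i=\theta_B/\sqrt\ell+h_i$, where $(h_i)_{i\in B}$ is independent of $\theta_B$. Averaging over the $h_i$ defines the Lipschitz map

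$$\Psi_B(y)=\mathbf E[Z_B\mid\theta_B=y].$$

It has Gaussian mean zero, and

$$\mathrm{Id}-\Psi_B'(y)=\mathbf E\Big[\frac1\ell\sum_{i\in B}D_i(-\sigma_ig_i)\ \Big|\ \theta_B=y\Big].$$

Let $\Psi$ be the average of the 400 maps $\Psi_B$. The vectors $-\sigma_ig_i$ are again independent standard Gaussians, so Jensen's inequality gives

$$\mathbf E\|\mathrm{Id}-\Psi'(g)\|\le e(I)\le1/\pi.$$

For $a\in A_\sigma$ we have $\sigma_i(a,F_i(\cdot))\ge0$, and hence

$$(a,\Psi(y))\le\frac1{400\sqrt\ell}\sum_{i\in I}|(a,\mu_i)|\le\sqrt\ell.$$

Lemma 2 proves the claim.

**4. Comparison of the two groups.** Let $M$ be the supremum of $\|a\|_{I'}$ over $\bigcup_\sigma A_\sigma$. Since $\mu_i=\mathbf E[x_i\mid v_i]$, Jensen's inequality gives

$$\mathbf EM\le\frac1{\sqrt r}\,\mathbf E\max_{\sigma,\tau}\ \sup_{a\in A_\sigma}\Big(a,\ \frac1{\sqrt r}\sum_{i\in I'}\tau_ix_i\Big),$$

where $\tau\in\{-1,1\}^{I'}$ and the expectation is over the second group.

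There are $4^r$ pairs $(\sigma,\tau)$. By steps 2 and 3, each supremum is a $\frac18$-Lipschitz function of a standard Gaussian vector and has mean at most $2\sqrt\ell$. By (D),

$$\mathbf EM\le\frac{2\sqrt\ell+\frac14\sqrt{r\ln2}}{\sqrt r}=\frac1{10}+\frac{\sqrt{\ln2}}4<\frac13.$$

So the event "$I$ is good and $M<1$" fails with probability less than $\frac1{10}+\frac13$. The same holds with the groups exchanged. Some choice of the $2r$ cones therefore satisfies both events.

Suppose that a hyperplane with normal $a\ne0$ misses all these cones. Then $(a,\cdot)$ has constant sign on each of them. By step 2, $\|a\|_I>0$, and $a/\|a\|_I$ belongs to some $A_\sigma$. Hence $\|a\|_{I'}<\|a\|_I$. By symmetry, $\|a\|_I<\|a\|_{I'}$, a contradiction. ∎

### 2.4 Lower bound

**Theorem 4.** *Let $r\ge1$ and $h\ge2$ be integers, and let $t=h^r$. There is an instance of the Hyperplane Piercing problem in $\mathbb R^t$ with $\ln N=O(r\,t^{1-1/r}\ln t)$ for which no $r$ cones suffice.*

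*Proof.* Call $r$ finite covers $\mathcal C_1,\dots,\mathcal C_r$ of $\mathbb R^k$ by closed convex cones *avoidable* if, for every selection $Q_s\in\mathcal C_s$, some linear form has constant strict sign on each $Q_s\setminus\{0\}$. The sign may depend on $s$. For $k=1$, take each cover to consist of the two rays.

Given avoidable covers of $\mathbb R^k$ and an index $p\in[r]$, we construct avoidable covers of $(\mathbb R^k)^h$.

For each old cone $Q$, fix a linear form $\ell_Q$ with $\ell_Q(y)\ge|y|$ on $Q$. For each selection, scale its form $a$ so that $|a|\ge\ell_Q$ on every selected cone $Q$. Let $M\ge1$ bound the norms of these finitely many forms $a$. Put $B=2hM$ and $d=6rh+3$.

The new $p$-th cover consists of the cones

$$\{x:\ x^i\in Q,\ \ |x^j|\le\ell_Q(x^i)\text{ for all }j\}\qquad(i\in[h],\ Q\in\mathcal C_p).$$

They cover the space, as one sees by taking $i$ with $|x^i|$ largest.

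For $s\ne p$, a new cone is specified by $Q_1,\dots,Q_h\in\mathcal C_s$, an index $i$, and levels $d_j\in\{0,\dots,d\}$ with $d_i=0$. Writing $\rho_j=\ell_{Q_j}(x^j)$, its conditions are

$$x^j\in Q_j,\qquad\rho_j\le B^{-d_j}\rho_i,\qquad\rho_j\ge B^{-d_j-1}\rho_i\ \text{ if }d_j<d.$$

These cones also cover the space: take $i$ with $\rho_i$ largest.

Select one cone from each new cover, and let $i_0$ be the distinguished index of the $p$-th cone. For each block $j$, take the form $a^j$ of the old cones selected in that block. If $j\ne i_0$, complete this selection by an arbitrary member of $\mathcal C_p$.

Choose integers

$$w_j\in[0,3rh]\quad(j\ne i_0),\qquad w_{i_0}\in[3rh+2,\,6rh+2]$$

so that, for each selected cone with $s\ne p$, the numbers $w_j-d_j$ differ pairwise by at least 2. A greedy choice works, since fewer than $3rh$ values are forbidden at each step. Put

$$a(x)=\sum_jB^{w_j}a^j(x^j).$$

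On the $p$-th cone, away from the origin, the term with $j=i_0$ is larger in absolute value than all the other terms together.

On any other selected cone, let $j$ maximize $w_j-d_j$, with maximum $u$. Then $u\ge w_i\ge0$, so $d_j<d$. The $j$-th term has absolute value at least $B^{u-1}\rho_i$. The remaining terms total at most $hMB^{u-2}\rho_i=\frac12B^{u-1}\rho_i$, and $\rho_i>0$ when $x\ne0$. Thus the new covers are avoidable.

Perform this step once for each $p\in[r]$. Put $\kappa=\ln(h(d+1))=O(\ln t)$ and $\lambda_s=\ln|\mathcal C_s|$. A step replaces $\lambda_p$ by at most $\lambda_p+\kappa$, and each other $\lambda_s$ by at most $h(\lambda_s+\kappa)$. So $\lambda_s+2\kappa$ is multiplied by at most 2 once, and by at most $h$ in each other step. At the end, $\lambda_s\le6\kappa h^{r-1}$.

The common refinement of the $r$ covers has $\ln N\le6r\kappa h^{r-1}$. Given any $r$ of its cones, the $s$-th lies in a member of $\mathcal C_s$, so one linear form has strict sign on each of them away from the origin. Finally, enlarge the nonzero cones slightly to open convex cones not containing $0$. By compactness, the finitely many strict sign conditions persist. ∎

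Thus, for fixed $\varepsilon$ and $\ln N=t^{1-\varepsilon}$, the order $1/\varepsilon$ in Theorem 3 cannot be improved.

## 3 Minimum Committee of Linear Inequalities problem

Fix a family of mfs that covers a $t$-dimensional subspace $E$, as in Lemma 1. Both proofs below use only the members of this family.

### 3.1 Size of a minimum committee

*Proof of Theorem 1.* The nonempty cones

$$U_{uv}=U_u\cap(-U_v)$$

cover $E\setminus\{0\}$, and there are at most $T^2$ of them. On $U_{uv}$, the form $(a_j,\cdot)$ is negative for $j\in K_u$ and positive for $j\in K_v$. This has two consequences:

- the sets $K_u$ and $K_v$ are disjoint;
- if $(a_j,\cdot)$ vanishes at a point of $U_{uv}$, then $j\notin K_u\cup K_v$.

Take $c=c_0/2$. By Theorem 3, there are $r=O(\ln t/\ln(t/\ln T))$ pairs $(u,v)$ such that every linear form on $E$ vanishes at a point of one of their cones. For each pair, take a rational solution of $J_u$ and a rational solution of $J_v$.

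Every inequality holds at one or both points of each pair, and at both points of at least one pair. It therefore holds at $r+1$ or more of the $2r$ points. ∎

Let $T(t,q)$ be the least number of mfs in a $t$-feasible system that has no committee with at most $q$ elements.

**Corollary 1.** *For $t\ge2$ and $q\ge3$,*

$$\max\Big\{\sqrt{(t-1)/32},\ \ c\,t^{1-C/q}\Big\}\ \le\ \ln T(t,q)\ \le\ t\ln\big(e(q+1)\big)+\ln2.$$

*Proof.* The first lower bound follows from Theorem 2, proved below. By Theorem 1, either $\ln T>ct$ or $q<C\ln t/\ln(t/\ln T)$. Both cases give the second lower bound.

For the upper bound, take Gale's system [7] with $n=t$, $m=qt+1$ and

$$a_j=(-1)^j(1,j,\dots,j^{t-1}).$$

It is $t$-feasible. If a point satisfies inequalities $j$ and $j+1$, the corresponding polynomial changes sign between $j$ and $j+1$. This happens at most $t-1$ times, so a point satisfies at most $(m+t)/2$ inequalities.

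A committee with $q'\le q$ elements would give $m(q'+1)\le q'(m+t)$, that is, $m\le q't$. This is false. By the proof of Lemma 1, $T\le2\binom m{t-1}\le2(e(q+1))^t$. ∎

*Remark 2.* A two-colored set in $\mathbb R^{n-1}$, in which every $n$ points are affinely independent, gives an $n$-feasible system. Suppose that the set has at most $\exp(cn^{1-\varepsilon})$ maximal linearly separable subsets, $0<\varepsilon\le1$. Then a majority vote of $O(1/\varepsilon)$ affine classifiers separates it, whatever its cardinality.

### 3.2 Committees of three elements

We use two classical results.

**(F)** (Motzkin and Straus [19].) Let a graph have clique number $\omega$. Put $B_{uv}=0$ for adjacent vertices and $B_{uv}=1$ otherwise, including when $u=v$. Then $p^{\mathsf T}Bp\ge1/\omega$ for every probability vector $p$.

**(G)** (Milnor [20, Theorem 3.5 and Corollary 6.8].) A bounded smooth function on a manifold can be approximated uniformly by Morse functions, with $C^2$ approximation on any given compact set. A compact regular sublevel set of a Morse function has the homotopy type of a CW complex with one $k$-cell for each of its critical points of index $k$.

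*Proof of Theorem 2.* We may assume $t\ge2$. Let the covering family have $N$ members, so that $2\le N\le T$. Join $u$ and $v$ if $K_u\cap K_v=\emptyset$, and let $\omega$ and $B$ be as in (F). We show that $t-1<16\,\omega\ln^2N$.

**1. A function separating the sphere from the diagonal.** Let $\Delta$ be the open simplex of positive probability vectors in $\mathbb R^N$, and let $\mathcal H(p)=-\sum_vp_v\ln p_v$. On $\Delta\times\Delta$, define

$$\Phi(p,p')=p^{\mathsf T}Bp'-\epsilon\big(\mathcal H(p)+\mathcal H(p')\big)-\kappa\sum_v(\ln p_v+\ln p'_v),\qquad\epsilon=\frac1{4\omega\ln N},$$

where $\kappa>0$ will be small. This function is bounded below and invariant under exchanging $p$ and $p'$. The last term makes its sublevel sets compact.

By (F), $\Phi(p,p)\ge1/(2\omega)$. So the exchange acts freely on

$$X=\{\Phi<1/(2\omega)\}.$$

For $x$ on the unit sphere of $E$, put

$$p_v(x)=(1-s)\varphi_v(x)+s/N,\qquad s=1/(32\omega).$$

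If $\varphi_u(x)\varphi_v(-x)>0$, then $K_u\cap K_v=\emptyset$ by (2). Hence $p(x)^{\mathsf T}Bp(-x)\le2s$. For small $\kappa$, the map $x\mapsto(p(x),p(-x))$ sends the sphere into $\{\Phi<1/(8\omega)\}$. It carries the antipodal map to the exchange.

**2. The Hessian has few nonpositive directions.** On $X$ we have $p^{\mathsf T}Bp'<1/\omega$. Write a tangent vector as $\big((\sqrt{p_v}\,\xi_v)_v,(\sqrt{p'_v}\,\xi'_v)_v\big)$. The Hessian of $\Phi$, taken in affine coordinates, is at least

$$2\xi^{\mathsf T}\widetilde B\xi'+\epsilon\big(|\xi|^2+|\xi'|^2\big),\qquad\widetilde B_{uv}=\sqrt{p_u}\,B_{uv}\sqrt{p'_v}.$$

The eigenvalues of this form are $\epsilon\pm s_i$, where the $s_i$ are the singular values of $\widetilde B$. Moreover,

$$\sum_is_i^2=p^{\mathsf T}Bp'<1/\omega.$$

So fewer than $1/(\omega\epsilon^2)=16\,\omega\ln^2N$ of the $s_i$ are at least $\epsilon$. Let $d$ be the largest integer smaller than $16\,\omega\ln^2N$. At every point of $X$, the Hessian is positive definite on a subspace of codimension at most $d$ in the tangent space.

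**3. Topology.** Let $\bar X$ be the quotient manifold of $X$ by the exchange. By (G), choose a Morse function $\Phi_1$ on $\bar X$ within $1/(16\omega)$ of $\Phi$. Choose it so close in $C^2$ on the compact set $\{\Phi\le3/(8\omega)\}$ that the conclusion of step 2 persists there.

Take a regular value $b$ of $\Phi_1$ between $3/(16\omega)$ and $5/(16\omega)$. The set $Y=\{\Phi_1\le b\}$ is a closed subset of that compact set and contains the image of the sphere. All its critical points have index at most $d$. So $Y$ is homotopy equivalent to a complex of dimension at most $d$.

The map of step 1 induces a map $\mathbb{RP}^{t-1}\to Y$. It pulls the class of the double cover in $H^1(Y;\mathbb Z_2)$ back to the generator of $H^1(\mathbb{RP}^{t-1};\mathbb Z_2)$. The $(t-1)$-st power of this generator is nonzero. Hence $t-1\le d<16\,\omega\ln^2N$.

If $t\ge32\ln^2T+1$, then $\omega\ge3$. Solutions of three mfs with pairwise disjoint complements form a committee. ∎

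### 3.3 Output-sensitive algorithm

Let system (1) be $n$-feasible, and let $q\ge3$ be a parameter. The following algorithm does not need to know $T$.

**Algorithm.**

*Step 1.* Set $t=1$.

*Step 2.* Compute the family of Lemma 1 for this $t$, together with one solution of each member.

*Step 3.* Test all sequences of at most $q$ of these solutions. If one is a committee, output it and stop.

*Step 4.* If $t=n$, output the family and stop. Otherwise increase $t$ by 1 and return to Step 2.

**Theorem 5.** *Let (1) be infeasible and $n$-feasible. The following time bounds hold up to a factor polynomial in the input length.*

1. *For $q=3$, the algorithm runs in time $m^{O(\ln^2T)}$. It outputs a minimum committee if a 3-element committee exists, and the complete list of mfs otherwise.*
2. *For fixed $0<\varepsilon\le1$ and $q=\max\{3,\lceil2C/\varepsilon\rceil\}$, it runs in time $m^{O((\ln T)^{1+\varepsilon})}$. It outputs a committee with at most $q$ elements if one exists, and the complete list of mfs otherwise.*

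*Proof.* The system is $t$-feasible for every $t\le n$. At $t=n$, the family contains all mfs by Lemma 1. Any element of a committee can be replaced by a solution of an mfs containing the inequalities it satisfies. So, at $t=n$, Step 3 finds a committee with at most $q$ elements whenever one exists. An infeasible system has no committee with one or two elements. This proves correctness.

The proofs of Theorems 1 and 2 use only the current covering family. In case 1, the algorithm therefore stops no later than $t=\lceil32\ln^2T\rceil+1$.

In case 2, it stops no later than $t=\lceil(\ln T/c)^{1+\varepsilon}\rceil$. Indeed, for this $t$ we have $\ln T\le ct$ and $t/\ln T\ge t^{\varepsilon/(1+\varepsilon)}$, so Theorem 1 gives at most $2C/\varepsilon$ elements.

Step 2 costs $m^{O(t)}$. Step 3 tests at most $qT^q=m^{O(\ln T)}$ sequences. ∎

For $n$-feasible systems, the existence of a 3-element committee is thus decided in time quasi-polynomial in the size of the integer program of [1], up to a polynomial in the input length. Within the same time, either the Minimum Committee problem is solved or that program is constructed.

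## Conclusion

A $t$-feasible system can have a large minimum committee only if it has nearly exponentially many mfs. Excluding committees with at most $q$ elements requires $\ln T\ge ct^{1-C/q}$, and $\ln T=O(t\ln q)$ is enough. For $n$-feasible systems this yields an output-sensitive quasi-polynomial reduction of the Minimum Committee problem to its integer program. The constants in Theorems 1 and 3 have not been optimized.

We have not determined whether $\ln T(t,q)$ is linear in $t$ for fixed $q$. The covers of Theorem 4 are not claimed to arise from systems of inequalities. They do show that a linear lower bound cannot be obtained by improving Theorem 3.
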